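\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\bdelta}{\bm{\delta}}
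\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bzeta}{\bm{\zeta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of the Risk Bounds for SGD with Synthetic Data\\ in High-Dimensional Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed fraction of synthetic training data can leave an error that no amount of data removes. This is known as \emph{strong model collapse}. \citet{li2026synthetic} established it for one-pass SGD in high-dimensional linear regression, through finite-sample upper and lower bounds on the risk of the last iterate. Their proof splits the error into several processes and rests on earlier sharp bias and variance bounds, which are proved with fourth-moment operators. We give a short proof that needs none of these bounds. Orthogonality reduces the problem to one scalar inequality. We solve that inequality by showing that it contracts the average of the $T/\log T$ largest noise levels, where $T$ is the sample size. The argument recovers every term of the upper bound, over the full stepsize range and with constants at most $16$. The same reduction yields the lower bound, with an additional term showing that the fluctuation caused by mixing has the order given by our upper bound. The guarantee for two-stage training follows as a consequence.
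\end{abstract}

\section{Introduction}

Training sets increasingly contain samples produced by other models. Such samples are cheap, but they carry the errors of the model that produced them, and training on them can degrade performance on real data \citep{shumailov2024ai}. \citet{dohmatob2024strong} showed for regression estimators that the damage survives data scaling whenever the synthetic fraction stays fixed. They called this \emph{strong model collapse}.

\citet{li2026synthetic} gave a finite-sample account of the phenomenon for stochastic gradient descent (SGD). Their main theorem bounds the risk of the last iterate after one pass over a shuffled mixture of real and synthetic samples, with geometrically decaying stepsizes. The bound is dimension-free, and consists of a bias, a variance, a fluctuation and a drift term. A companion lower bound shows that the drift cannot be avoided.

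Their proof of the upper bound writes the error as a sum of four random processes and splits two of these again. It then applies the variance bound of \citet{wu2022last} four times and the bias bound of \citet{wu2022power} once. Much of the difficulty lies in these imported results. The bias bound is the delicate one, because it measures the initial error in a truncated norm that can be far smaller than the initial risk. Can the whole theorem, including this norm, be proved directly?

In this paper we give such a proof. It uses the orthogonality of martingale differences, a telescoping sum and a geometric series. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item In Section~\ref{sec:mixed} we recover the upper bound of \citet{li2026synthetic} with explicit constants. The complete proof is in Appendices~\ref{ap:prelim} and~\ref{ap:upper}. It follows a single error process, uses no operators on matrices, and has no epoch-by-epoch analysis. One scalar estimate, Lemma~\ref{lem:weights}, produces the effective dimension, the truncated norm and the stability of the recursion.
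\item In the same section we recover the lower bound from the same reduction, and add a term that matches our fluctuation error. We also identify the limiting risk exactly, with no hypothesis on the effective dimension.
\item In Section~\ref{sec:two-stage} we deduce the bound of \citet{li2026synthetic} for two-stage training.
\end{itemize}

\paragraph{Notations.}
For a positive semi-definite (PSD) matrix $\Ab$ we put $\|\vb\|_{\Ab}^2:=\vb^\top\Ab\vb$, and $\preceq$ is the PSD order. Empty sums are $0$ and empty products are $1$. Logarithms are to base $2$, as in \citet{wu2022last}; see Remark~\ref{rem:base}.

\section{Related Work}

\paragraph{Synthetic data and model collapse.}
The model studied here is due to \citet{li2026synthetic}, who build on \citet{dohmatob2024strong}. Our theorems are theirs, apart from the refinements pointed out in Section~\ref{sec:main}, and we know of no other proof of them. We keep three ideas from their analysis: describing the shuffle by source indicators with a fixed sum, centering the iterate at its mean, and comparing early with late steps to bound the variance of the shuffle from below. They center the whole iterate only for the lower bound. We do so for both bounds.

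\paragraph{SGD in high-dimensional linear regression.}
\citet{ge2019step} analyzed geometrically decaying stepsizes in finite dimension. \citet{wu2022last} obtained dimension-free bounds by extending the operator method of \citet{zou2023benign}, and \citet{wu2022power} removed a logarithmic factor from the bias bound. That proof controls the risk by its sum over the first epoch and treats the later epochs separately. Our argument can be read as merging the two cases into one norm. With no synthetic samples, it reproves their single-source bound for well-specified noise.

\paragraph{Scalar recursions for the risk.}
Replacing $\xb\xb^\top$ by its mean and treating the difference as noise is an old device \citep{aguech2000perturbation,bach2013non}. Scalar Volterra equations for the risk are also well known \citep{paquette2021sgd,li2025functional}, and \citet{li2026optimal} give a discrete-time analysis of decaying stepsizes under power-law conditions. Our Lemma~\ref{lem:scalar} is a two-source version of this reduction. \citet{meterez2025simplified} simplified the constant-stepsize analysis by tracking only the diagonal of the covariance. The closest argument to our contraction step is that of \citet{zhao2026settling}, for tail averaging with a constant stepsize. They absorb the feedback of the gradient noise by comparing the propagated weights pointwise with the original ones. This gives finer bounds in their setting, under a condition that they verify for horizon-dependent stepsizes or power-law spectra. We ask only that a \emph{set} of weights be preserved, which holds for every spectrum. The norm defined by this set is the classical norm of $\ell^1+\ell^\infty$ \citep{bennett1988interpolation}. What we add is the observation that the SGD recursion contracts it.

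\section{Preliminaries}\label{sec:setup}

\paragraph{Problem Setup.}
Features $\xb$ and parameters $\wb$ lie in a separable Hilbert space. There is a real distribution $\cP_1$ and a synthetic distribution $\cP_2$ of pairs $(\xb,y)$, and $\xb$ has the same law under both. The assumptions are those of \citet{li2026synthetic}, except that the noise need not be Gaussian.

\begin{assumption}[Data covariance]\label{as:cov}
The matrix $\Hb:=\EE[\xb\xb^\top]$ satisfies $0<\tr(\Hb)<\infty$.
\end{assumption}

\begin{assumption}[Fourth moments]\label{as:fourth}
There are $\alpha,\beta>0$ such that, for all PSD $\Ab$,
\[
\textup{(1)}\ \ \EE[\xb\xb^\top\Ab\xb\xb^\top]\preceq\alpha\tr(\Hb\Ab)\Hb,
\qquad
\textup{(2)}\ \ \EE[\xb\xb^\top\Ab\xb\xb^\top]-\Hb\Ab\Hb\succeq\beta\tr(\Hb\Ab)\Hb.
\]
\end{assumption}

\begin{assumption}[Well-specified models]\label{as:noise}
Under $\cP_j$ we have $y=\langle\xb,\wb_j^*\rangle+\xi$, where $\xi$ is independent of $\xb$ and has mean $0$ and variance $\sigma_j^2$.
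\end{assumption}

Jensen's inequality along an eigenvector of $\Hb$ shows that $\alpha\ge1$. The model shift is $\bdelta:=\wb_2^*-\wb_1^*$, and the excess risk for the squared loss under $\cP_j$ is $\cE_j(\wb)=\frac12\|\wb-\wb_j^*\|_{\Hb}^2$.

\paragraph{Training protocol.}
We draw $M$ synthetic and $N$ real samples independently, and put $T:=M+N\ge2$ and $p:=M/T\in[0,1]$. \emph{Mixed training} visits the samples in a uniformly random order. \emph{Two-stage training} visits the synthetic samples first.

\paragraph{SGD iteration.}
Starting from a deterministic $\wb_0$, mixed training runs
\begin{equation}\label{eq:sgd}
\wb_t=\wb_{t-1}-\gamma_t\big(\langle\xb_t,\wb_{t-1}\rangle-y_t\big)\xb_t,
\qquad
\gamma_t:=\gamma\,2^{-\lfloor t/K\rfloor},
\qquad K:=\frac{T}{\log T},
\end{equation}
for $t=1,\dots,T$. Two-stage training runs \eqref{eq:sgd} with horizon $M$ and then restarts the schedule with horizon $N$.

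\paragraph{Additional Notations.}
Write $\Hb=\sum_i\lambda_i\vb_i\vb_i^\top$ with $\lambda_1\ge\lambda_2\ge\cdots$. Let $k^*$ be the number of eigenvalues that are at least $1/(\gamma K)$, and put $\Ib_{0:k^*}:=\sum_{i\le k^*}\vb_i\vb_i^\top$ and $\Hb_{k^*:\infty}:=\sum_{i>k^*}\lambda_i\vb_i\vb_i^\top$. With $m_i:=\min\{1,\gamma K\lambda_i\}$, the effective dimension and the truncated covariance are
\[
D:=k^*+\gamma^2K^2\sum_{i>k^*}\lambda_i^2=\sum_i m_i^2,
\qquad
\Bb:=\frac{\Ib_{0:k^*}}{\gamma K}+\Hb_{k^*:\infty}.
\]
The eigenvalues of $\Bb$ are $\min\{\lambda_i,1/(\gamma K)\}$, so $\Bb\preceq\Hb$. Our $K$ and $D$ are the $\widetilde N_{\mathtt{eff}}$ and $\widetilde D_{\mathtt{eff}}$ of \citet{li2026synthetic}. Finally, let
\begin{gather*}
\bar\sigma^2:=(1-p)\sigma_1^2+p\sigma_2^2,\qquad
\Delta:=p(1-p)\|\bdelta\|_{\Hb}^2,\qquad
\ub:=\wb_0-\wb_1^*-p\bdelta,\\
\Pb:=\prod_{t=1}^T(\Ib-\gamma_t\Hb),\qquad
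\bmu:=p\bdelta+\Pb\ub=\Pb(\wb_0-\wb_1^*)+p(\Ib-\Pb)\bdelta.
\end{gather*}
We write $u_i$ and $\delta_i$ for the coordinates of $\ub$ and $\bdelta$ along $\vb_i$.

\section{Main Results}\label{sec:main}

\subsection{Mixed training}\label{sec:mixed}

We begin with the main theorem. The proofs for this subsection are in Appendices~\ref{ap:prelim}--\ref{ap:lower}.

\begin{theorem}[Upper bound for mixed training]\label{thm:upper}
Suppose Assumptions~\ref{as:cov}, \ref{as:fourth}(1) and~\ref{as:noise} hold, and $0<\gamma\le1/(4\alpha\tr(\Hb))$. Then
\begin{equation}\label{eq:upper}
\EE[\cE_1(\wb_T)]\le\frac12\|\bmu\|_{\Hb}^2+\Big(4\bar\sigma^2+16\alpha\Delta+8\alpha\|\ub\|_{\Bb}^2\Big)\frac DK.
\end{equation}
In particular,
\begin{equation}\label{eq:upper-four}
\begin{split}
\EE[\cE_1(\wb_T)]\le{}&
\underbrace{\|\Pb(\wb_0-\wb_1^*)\|_{\Hb}^2+16\alpha\|\wb_0-\wb_1^*\|_{\Bb}^2\frac DK}_{\mathsf{BiasError}}
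+\underbrace{4\bar\sigma^2\frac DK}_{\mathsf{VarError}}\\
&+\underbrace{16\alpha p\|\bdelta\|_{\Hb}^2\frac DK}_{\mathsf{FlucError}}
+\underbrace{p^2\|(\Ib-\Pb)\bdelta\|_{\Hb}^2}_{\mathsf{DriftError}}.
\end{split}
\end{equation}
\end{theorem}

\noindent\textbf{Interpretation.}
Inequality \eqref{eq:upper-four} is the upper bound of \citet[Section~4.1]{li2026synthetic}, term for term. The form \eqref{eq:upper} reflects our proof. The mean iterate performs gradient descent toward $\wb_1^*+p\bdelta$ and ends with error $\bmu$. Everything else is accumulated noise. Step $s$ injects noise at a level $g_s$, which depends on the labels, the mismatch and the current error.

The dependence on the current error is the only obstacle. Bounding $\max_s g_s$ would give $\|\ub\|_{\Hb}^2$ in place of $\|\ub\|_{\Bb}^2$, which can lose a factor $\gamma K\lambda_1$. But no single step carries more than an $O(1/K)$ share of the total weight in the last iterate. It is therefore enough to bound the \emph{average of the $K$ largest} levels, and we show that the feedback accounts for at most half of this average.

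\begin{theorem}[Lower bound for mixed training]\label{thm:lower}
Suppose Assumptions~\ref{as:cov}--\ref{as:noise} hold, $T\ge64$ and $0<\gamma\le1/\lambda_1$. Then
\[
\EE[\cE_1(\wb_T)]\ge\frac12\|\bmu\|_{\Hb}^2
+2^{-20}\bigg[\Big(\bar\sigma^2+\beta\Delta+\beta\|\ub\|_{\Hb_{k^*:\infty}}^2\Big)\frac DK
+p(1-p)\gamma^2K\|\bdelta\|_{\Hb^3_{k^*:\infty}}^2\bigg].
\]
\end{theorem}

\noindent\textbf{Interpretation.}
Dropping $\beta\Delta$ gives the lower bound of \citet{li2026synthetic}, which is stated for $T\ge500$. The extra term shows that the fluctuation caused by mixing has order $p(1-p)\|\bdelta\|_{\Hb}^2D/K$, up to factors depending on $\alpha$ and $\beta$. Up to such factors, the only term of \eqref{eq:upper} without a counterpart here is the one coming from the first $k^*$ coordinates of $\ub$. The mean term has the same coefficient in both bounds, so the risk floor is determined exactly.

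\begin{corollary}[Strong model collapse]\label{cor:collapse}
Under the assumptions of Theorem~\ref{thm:upper}, let $T\to\infty$ with $p$, $\gamma$, $\wb_0$ and the two distributions fixed. Then $D/K\to0$ and
\[
\EE[\cE_1(\wb_T)]\longrightarrow\tfrac12p^2\|\bdelta\|_{\Hb}^2 .
\]
\end{corollary}

\subsection{Two-stage Training}\label{sec:two-stage}

When the synthetic samples come first, they only change the starting point of a run on real data. The case $p=0$ of Theorem~\ref{thm:upper} then gives the bound of \citet[Section~4.2]{li2026synthetic}. The proof is in Appendix~\ref{ap:two-stage}.

\begin{theorem}[Two-stage training]\label{thm:two-stage}
Under the assumptions of Theorem~\ref{thm:upper}, let $M,N\ge2$, and define $K$, $D$ and $\Pb$ with horizon $N$ in place of $T$. Then two-stage training satisfies
\[
\EE[\cE_1(\wb_{M+N})]\le2\EE[\cE_2(\wb_M)]+\|\Pb\bdelta\|_{\Hb}^2
+\Big(32\alpha\EE[\cE_2(\wb_M)]+16\alpha\|\bdelta\|_{\Hb}^2+4\sigma_1^2\Big)\frac DK.
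\]
The right-hand side tends to $0$ as $M,N\to\infty$.
\end{theorem}

\section{Conclusion}

The finite-sample bounds behind strong model collapse for SGD follow from one scalar inequality for the variance of the iterates. Measuring the noise by the average of its $K$ largest levels solves this inequality in one step, and treats the initial error, the label noise and the source mismatch together.

\paragraph{Limitations.}
Like \citet{li2026synthetic}, we assume one pass over the data and a common feature distribution. We do not revisit their results on iterate averaging, sketched models or the exact condition for synthetic data to help. The gap between the two bounds in the first $k^*$ coordinates of the initial error remains, and we have not optimized the constant in Theorem~\ref{thm:lower}.

\appendix

\section{Technical Preliminaries}\label{ap:prelim}

\paragraph{Stepsizes.}
For $0\le s\le T$, with $\gamma_0=\gamma$, we have
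\begin{equation}\label{eq:steps}
\gamma_j\ge\frac{\gamma_s}2\ \text{ if } j\le s+K,
\qquad
\sum_{j>s}\gamma_j\le2K\gamma_s,
\qquad
\gamma_s\le\frac{4\gamma}T\ \text{ if } s>T-K.
\end{equation}
Indeed, the function $\tau\mapsto\gamma2^{-\lfloor\tau/K\rfloor}$ is non-increasing and halves when $\tau$ increases by $K$. This gives the first claim, and the second follows by comparing the sum with the integral over $[s,\infty)$. The third follows from $\gamma_s\le\gamma2^{1-s/K}$ and $2^{T/K}=T$.

\paragraph{Filters.}
For $s\le t$ and $0\le\lambda\le1/\gamma$, define
\[
Q_{s,t}(\lambda):=\prod_{j=s+1}^t(1-\gamma_j\lambda)\in[0,1],
\qquad
a_{s,t}(\lambda):=\gamma_s\lambda\,Q_{s,t}(\lambda),
\qquad
\kappa_{s,t}:=\sum_i a_{s,t}(\lambda_i)^2 .
\]
Since $a_{s,t}=Q_{s,t}-Q_{s-1,t}$ for $s\ge1$,
\begin{equation}\label{eq:telescope}
\sum_{s=1}^t a_{s,t}(\lambda)=1-Q_{0,t}(\lambda)\le1 .
\end{equation}

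\paragraph{Sampling model.}
Let $z_t=1$ if the $t$-th sample is synthetic and $z_t=0$ otherwise, so that $y_t=\langle\xb_t,\wb_1^*+z_t\bdelta\rangle+\xi_t$. Given $z=(z_1,\dots,z_T)$, the features and noises are all independent, and the law of the features does not depend on $z$. The $z_t$ are exchangeable and have a constant sum. Hence
\begin{equation}\label{eq:shuffle}
\EE z_s=p,\qquad\Var(z_s)=p(1-p),\qquad\Cov(z_j,z_s)=-\frac{p(1-p)}{T-1}\quad(j\ne s).
\end{equation}

\paragraph{Reduction to a scalar inequality.}
Define
\[
V_t:=\EE\|\wb_t-\EE\wb_t\|_{\Hb}^2,
\qquad
b_t:=\|Q_{0,t}(\Hb)\ub\|_{\Hb}^2,
\qquad
S_t:=\sum_i\lambda_i\delta_i^2\Var\Big(\sum_{s=1}^t a_{s,t}(\lambda_i)z_s\Big).
\]

\begin{lemma}[Scalar inequality]\label{lem:scalar}
Suppose Assumptions~\ref{as:cov}, \ref{as:fourth}(1) and~\ref{as:noise} hold and $\gamma\le1/\lambda_1$. Then every $V_t$ is finite, $2\EE[\cE_1(\wb_T)]=\|\bmu\|_{\Hb}^2+V_T$, and
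\begin{equation}\label{eq:volterra}
V_t\le\sum_{s=1}^t\kappa_{s,t}\,g_s,
\qquad\text{where}\quad g_s:=\bar\sigma^2+4\alpha\Delta+\alpha b_{s-1}+\alpha V_{s-1}.
\end{equation}
If Assumption~\ref{as:fourth}(2) also holds, then
\begin{equation}\label{eq:volterra-lower}
V_t\ge S_t+\sum_{s=1}^t\kappa_{s,t}\big(\bar\sigma^2+\beta\Delta+\beta b_{s-1}\big).
\end{equation}
\end{lemma}

\begin{proof}
Put
\[
\eb_t:=\wb_t-\wb_1^*-p\bdelta,\qquad
\db_t:=\eb_{t-1}-(z_t-p)\bdelta,\qquad
\bzeta_t:=(\Hb-\xb_t\xb_t^\top)\db_t+\xi_t\xb_t .
\]
The update \eqref{eq:sgd} reads $\eb_t=(\Ib-\gamma_t\Hb)\eb_{t-1}+\gamma_t(z_t-p)\Hb\bdelta+\gamma_t\bzeta_t$, with $\eb_0=\ub$. Therefore
\begin{equation}\label{eq:unroll}
\eb_t=Q_{0,t}(\Hb)\ub+\sum_{s=1}^t(z_s-p)\,a_{s,t}(\Hb)\bdelta+\sum_{s=1}^t\gamma_sQ_{s,t}(\Hb)\bzeta_s .
\end{equation}
Let $\cF_s$ be generated by the whole of $z$ and the first $s$ samples. Given $\cF_{s-1}$, the vector $\db_s$ is fixed, $\bzeta_s$ has mean zero, and the two summands of $\bzeta_s$ are uncorrelated. Applying Assumption~\ref{as:fourth} conditionally, with $\Ab=\db_s\db_s^\top$, gives
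\begin{equation}\label{eq:noise}
\big(\bar\sigma^2+\beta\,\EE\|\db_s\|_{\Hb}^2\big)\lambda_i
\le\EE\langle\bzeta_s,\vb_i\rangle^2
\le\big(\bar\sigma^2+\alpha\,\EE\|\db_s\|_{\Hb}^2\big)\lambda_i ,
\end{equation}
where only the left inequality uses part (2). Since $\tr(\Hb)<\infty$, the right inequality shows by induction that all $\bzeta_s$ and $\eb_s$ are square integrable.

The $\bzeta_s$ are martingale differences, so they are uncorrelated with each other and with every function of $z$. Thus \eqref{eq:unroll} gives $\EE\eb_t=Q_{0,t}(\Hb)\ub$. In particular $\EE\wb_T-\wb_1^*=\bmu$, which proves the formula for the risk. It also gives
\begin{equation}\label{eq:exact}
V_t=S_t+\sum_{s=1}^t\sum_i\gamma_s^2\lambda_iQ_{s,t}(\lambda_i)^2\,\EE\langle\bzeta_s,\vb_i\rangle^2 .
\end{equation}
Next, \eqref{eq:unroll}, \eqref{eq:shuffle} and \eqref{eq:telescope} give $\EE[(z_s-p)\eb_{s-1}]=-\frac{p(1-p)}{T-1}(\Ib-Q_{0,s-1}(\Hb))\bdelta$. Expanding the square,
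\begin{equation}\label{eq:d}
\EE\|\db_s\|_{\Hb}^2=b_{s-1}+V_{s-1}+\Delta+\frac{2p(1-p)}{T-1}\,\bdelta^\top\Hb\big(\Ib-Q_{0,s-1}(\Hb)\big)\bdelta ,
\end{equation}
and the last term lies in $[0,2\Delta]$. Finally, the $z_s$ are negatively correlated and $a_{s,t}\ge0$, so
\[
S_t\le p(1-p)\sum_i\lambda_i\delta_i^2\sum_{s=1}^t a_{s,t}(\lambda_i)^2\le\Delta\sum_{s=1}^t\kappa_{s,t}.
\]
Substituting \eqref{eq:noise} and \eqref{eq:d} into \eqref{eq:exact} gives \eqref{eq:volterra-lower}. Together with the bound on $S_t$ and $\alpha\ge1$, it gives \eqref{eq:volterra}.
\end{proof}

\section{Mixed Training Upper Bound Analysis}\label{ap:upper}

\subsection{An estimate for spread-out weights}

Let
\[
\cW:=\Big\{c\in\mathbb{R}^T:\ 0\le c_t\le\frac1K\ \text{ for all }t,\quad\sum_{t=1}^Tc_t\le1\Big\}.
\]

\begin{lemma}[Weighted filter bound]\label{lem:weights}
For $c\in\cW$, $0\le s\le T$ and $0\le\lambda\le1/\gamma$,
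\[
\sum_{t=s+1}^Tc_t\,\lambda\,Q_{s,t-1}(\lambda)\le\min\Big\{\lambda,\ \frac2{K\gamma_s}\Big\}.
\]
\end{lemma}

\begin{proof}
The first bound holds because $Q_{s,t-1}\le1$. For the second, let $\lambda>0$. Since $Q_{s,t-1}(\lambda)$ is non-increasing in $t$, moving weight to earlier times $t>s$ can only increase the sum. The total weight is at most $1$ and each time can hold $1/K$, so we may assume that all of it lies on times $t\le s+\lceil K\rceil$. For these $t$, every stepsize in $Q_{s,t-1}$ is at least $\gamma_s/2$, by \eqref{eq:steps}. The sum is therefore at most
\[
\frac\lambda K\sum_{n\ge0}\Big(1-\frac{\gamma_s\lambda}2\Big)^n=\frac2{K\gamma_s}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
We have $\gamma\lambda_1\le\gamma\alpha\tr(\Hb)\le1/4$, so both lemmas apply. With $g_t$ from \eqref{eq:volterra}, set
\[
G:=\max_{c\in\cW}\ \sum_{t=1}^Tc_tg_t<\infty .
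\]
When $K$ is an integer, this is the average of the $K$ largest $g_t$.

\medskip\noindent\textbf{Step 1: $V_T\le4GD/K$.}
We first show that $a_{s,T}(\lambda_i)\le2/K$. If $s\le T-K$, the uniform weights on $\{s+1,\dots,T\}$ belong to $\cW$, and the claim follows from Lemma~\ref{lem:weights} because $Q_{s,T}\le Q_{s,t-1}$. If $s>T-K$, then \eqref{eq:steps} gives $a_{s,T}(\lambda_i)\le4\gamma\lambda_i/T\le1/K$. Combining the claim with $a_{s,T}(\lambda_i)\le\gamma_s\lambda_i$, \eqref{eq:steps} and \eqref{eq:telescope}, we get
\[
a_{s,T}(\lambda_i)\le\min\Big\{\frac2K,\gamma\lambda_i\Big\}\le\frac{2m_i}K,
\qquad
\sum_{s=1}^Ta_{s,T}(\lambda_i)\le\min\{1,2\gamma K\lambda_i\}\le2m_i .
\]
Since $D=\sum_im_i^2$, it follows that $\kappa_{s,T}\le4D/K^2$ and $\sum_s\kappa_{s,T}\le4D/K$. So the weights $\frac K{4D}\kappa_{s,T}$ belong to $\cW$, and \eqref{eq:volterra} gives $V_T\le4GD/K$.

\medskip\noindent\textbf{Step 2: $G\le2\bar\sigma^2+8\alpha\Delta+4\alpha\|\ub\|_{\Bb}^2$.}
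Let $c\in\cW$ attain $G$. Then
\begin{equation}\label{eq:G}
G\le\bar\sigma^2+4\alpha\Delta+\alpha\sum_tc_tb_{t-1}+\alpha\sum_tc_tV_{t-1}.
\end{equation}
For the first sum, Lemma~\ref{lem:weights} with $s=0$ gives
\[
\sum_tc_tb_{t-1}\le\sum_iu_i^2\sum_tc_t\lambda_iQ_{0,t-1}(\lambda_i)\le2\|\ub\|_{\Bb}^2 .
\]
For the second sum, \eqref{eq:volterra} gives
\[
\alpha\sum_tc_tV_{t-1}\le\frac12\sum_sc_s'g_s,
\qquad\text{where}\quad
c_s':=2\alpha\sum_{t>s}c_t\kappa_{s,t-1}.
\]
We claim that $c'\in\cW$. Since $a_{s,t-1}(\lambda_i)\le\gamma\lambda_i$,
\[
0\le c_s'\le\sum_i2\alpha\gamma\lambda_i\,\Big[\sum_{t>s}c_t\,a_{s,t-1}(\lambda_i)\Big].
\]
The bracket is at most $2/K$ by Lemma~\ref{lem:weights}, and its sum over $s$ is at most $1$ by \eqref{eq:telescope}. As $\sum_i2\alpha\gamma\lambda_i\le1/2$, the claim follows. Hence the last term of \eqref{eq:G} is at most $G/2$, and rearranging completes Step 2.

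\medskip
The two steps and the identity $2\EE[\cE_1(\wb_T)]=\|\bmu\|_{\Hb}^2+V_T$ give \eqref{eq:upper}. To obtain \eqref{eq:upper-four}, use
\[
\tfrac12\|\bmu\|_{\Hb}^2\le\|\Pb(\wb_0-\wb_1^*)\|_{\Hb}^2+p^2\|(\Ib-\Pb)\bdelta\|_{\Hb}^2,
\qquad
\|\ub\|_{\Bb}^2\le2\|\wb_0-\wb_1^*\|_{\Bb}^2+2p^2\|\bdelta\|_{\Hb}^2,
\]
and $\Delta+p^2\|\bdelta\|_{\Hb}^2=p\|\bdelta\|_{\Hb}^2$.
\end{proof}

\begin{remark}[Base of the logarithm]\label{rem:base}
\citet{li2026synthetic} take their schedule from \citet{wu2022last}, where logarithms are to base $2$, and do not restate the base. The theorem would be false with natural logarithms. Take one Gaussian feature of variance $\lambda$, with $p=0$, $\wb_0=\wb_1^*$ and $\sigma_1=1$. Lemma~\ref{lem:scalar} does not use the form of the schedule, and $Q_{s,T}^2-Q_{s-1,T}^2\le2\gamma_s\lambda Q_{s,T}^2$. Hence
$V_T\ge\sum_sa_{s,T}(\lambda)^2\ge\frac12\gamma_T\lambda(1-Q_{0,T}(\lambda)^2)$.
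With $K=T/\ln T$ this is of order $T^{-\ln2}$, while the right-hand side of \eqref{eq:upper-four} is $O(\ln T/T)$.
\end{remark}

\section{Mixed Training Lower Bound Analysis}\label{ap:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We bound the three quantities in \eqref{eq:volterra-lower} at $t=T$. Since $T\ge64$, we have $10\le K\le T/6$. Call $\{s\ge1:\lfloor s/K\rfloor=\ell\}$ \emph{epoch} $\ell$. It has at least $K-1\ge K/2$ elements, and it lies in $\{1,\dots,T\}$ if $\ell+1\le\log T$. The inequality $1-x\ge4^{-x}$ on $[0,1/2]$ and \eqref{eq:steps} show that
\begin{equation}\label{eq:survive}
K\gamma_s\lambda\le1\quad\Longrightarrow\quad Q_{s,t}(\lambda)\ge4^{-2K\gamma_s\lambda}\ge\frac1{16}\qquad(s\le t\le T).
\end{equation}

\medskip\noindent\textbf{The initial error.}
For $i>k^*$, \eqref{eq:survive} applies with $s=0$. Thus $b_t\ge2^{-8}\|\ub\|_{\Hb_{k^*:\infty}}^2$ for all $t$.

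\medskip\noindent\textbf{The total weight.}
Fix $i$, and let $\ell\ge0$ be the least integer with $K\gamma2^{-\ell}\lambda_i\le1$. Then $K\gamma2^{-\ell}\lambda_i\ge m_i/2$. Either $\ell=0$ or $2^\ell<2K\gamma\lambda_i\le T/3$, and in both cases $\ell+1\le\log T$. By \eqref{eq:survive}, $a_{s,T}(\lambda_i)\ge m_i/(32K)$ throughout epoch $\ell$. Summing over this epoch and then over $i$ gives
\[
\sum_{s=1}^T\kappa_{s,T}\ge\sum_i\frac K2\Big(\frac{m_i}{32K}\Big)^2=2^{-11}\frac DK .
\]
Up to the constant, this is the variance lower bound of \citet{wu2022last}.

\medskip\noindent\textbf{The shuffle.}
Fix $i>k^*$, write $a_s:=a_{s,T}(\lambda_i)$, and let $\bar a$ be the mean of $a_1,\dots,a_T$. By \eqref{eq:shuffle},
\[
\Var\Big(\sum_{s=1}^Ta_sz_s\Big)=\frac{T\,p(1-p)}{T-1}\sum_{s=1}^T(a_s-\bar a)^2 .
\]
In epoch $0$ we have $a_s\ge\gamma\lambda_i/16$, by \eqref{eq:survive}. In epoch $5$ we have $a_s\le\gamma_s\lambda_i=\gamma\lambda_i/32$. So $|a_s-\bar a|\ge\gamma\lambda_i/64$ throughout one of these two epochs, and $\sum_s(a_s-\bar a)^2\ge2^{-13}K\gamma^2\lambda_i^2$. Therefore
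\[
S_T\ge2^{-13}p(1-p)\gamma^2K\sum_{i>k^*}\lambda_i^3\delta_i^2 .
\]
Insert the three bounds into \eqref{eq:volterra-lower} and use $2\EE[\cE_1(\wb_T)]=\|\bmu\|_{\Hb}^2+V_T$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:collapse}}

\begin{proof}
As $T\to\infty$ we have $K\to\infty$ and $\sum_{t=1}^T\gamma_t\ge\gamma(K-1)$. Since $m_i^2\le m_i$, dominated convergence gives
\[
\frac DK\le\sum_i\min\Big\{\frac1K,\gamma\lambda_i\Big\}\to0,
\qquad
\|\Pb\ub\|_{\Hb}^2\le\sum_i\lambda_iu_i^2e^{-2\gamma(K-1)\lambda_i}\to0 .
\]
Hence $\|\bmu\|_{\Hb}\to p\|\bdelta\|_{\Hb}$. The difference $\EE[\cE_1(\wb_T)]-\frac12\|\bmu\|_{\Hb}^2=\frac12V_T$ is nonnegative, and it tends to $0$ by \eqref{eq:upper} and $\Bb\preceq\Hb$.
\end{proof}

\section{Two-stage Training Analysis}\label{ap:two-stage}

\begin{proof}[Proof of Theorem~\ref{thm:two-stage}]
As in \citet{li2026synthetic}, we condition on the first stage. Apply \eqref{eq:upper} with $p=0$, horizon $N$ and starting point $\wb_M$, and then take expectations. Since $\Bb\preceq\Hb$,
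\[
\EE[\cE_1(\wb_{M+N})]\le\frac12\EE\|\Pb(\wb_M-\wb_1^*)\|_{\Hb}^2+\Big(4\sigma_1^2+8\alpha\,\EE\|\wb_M-\wb_1^*\|_{\Hb}^2\Big)\frac DK .
\]
Now $\wb_M-\wb_1^*=(\wb_M-\wb_2^*)+\bdelta$, and $\Pb$ does not increase the $\Hb$-norm. So for $\Ab\in\{\Pb,\Ib\}$,
\[
\|\Ab(\wb_M-\wb_1^*)\|_{\Hb}^2\le4\cE_2(\wb_M)+2\|\Ab\bdelta\|_{\Hb}^2 ,
\]
which proves the bound. Corollary~\ref{cor:collapse}, with $p=0$ and $\cP_2$ as the only source, gives $\EE[\cE_2(\wb_M)]\to0$ as $M\to\infty$. Its proof also gives $D/K\to0$ and $\|\Pb\bdelta\|_{\Hb}\to0$ as $N\to\infty$.
\end{proof}

\end{document}
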